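# Debiased PLAL: The Optimal Label Complexity of Cluster-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many labels are needed for proper agnostic active learning under Probabilistic Lipschitzness. For deterministic labels on $[0,1]^d$ with Lipschitzness function $\lambda^n$, the PLAL procedure of Urner, Wulff and Ben-David learns any VC class from $\tilde O(\epsilon^{-(n+2d)/(n+d)})$ labels. We show that the minimax rate is $\epsilon^{-2d/(d+2n)}$ for $n<d/2$, $\epsilon^{-1}\ln(1/\epsilon)$ for $n=d/2$, $\epsilon^{-1}$ for $d/2<n\le d$, and $\epsilon^{-d/n}$ for $n>d$. Our upper and lower bounds also match in the VC dimension and the confidence. The main tool is a simple variant of PLAL that corrects the bias of the labels it infers. We also find the optimal cost of labeling a given sample.

**Keywords:** learning theory, agnostic active learning, label complexity, minimax rates

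## 1. Introduction

An active learner sees unlabeled data and pays for each label it requests. Without assumptions on the data, this freedom may save nothing in the worst case (Kääriäinen, 2006). One natural assumption is that few points lie close to points of the opposite label. Probabilistic Lipschitzness (PL) makes this quantitative: the mass of points within distance $\lambda$ of the opposite class is at most $\phi(\lambda)$.

Urner, Wulff and Ben-David (2013) showed that PL yields label savings. Their procedure, PLAL, descends a spatial tree, splits the cells in which it sees both labels, and fills in the labels of the other cells. For $\phi(\lambda)=\lambda^n$, empirical risk minimization (ERM) on its output properly learns any VC class from $\tilde O(\epsilon^{-(n+2d)/(n+d)})$ labels. Passive proper learners can need $\Omega(\epsilon^{-2})$ labels under the same assumption. That work leaves open how large the savings can be.

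We answer this question. Table 1 lists the rates. Each improves polynomially on PLAL, and each comes with a matching lower bound for all active learners. Our main result, Theorem 7, also gives the sharp dependence on the VC dimension and the confidence.

**Table 1:** Number of labels for $\phi(\lambda)=\lambda^n$ on $[0,1]^d$, $d\ge2$, with fixed VC dimension and confidence.

| Task | PLAL, up to logarithms | This paper, tight up to constants |
|---|---|---|
| Proper learning, $n<d/2$ | $\epsilon^{-(n+2d)/(n+d)}$ | $\epsilon^{-2d/(d+2n)}$ |
| Proper learning, $n=d/2$ | $\epsilon^{-5/3}$ | $\epsilon^{-1}\ln(1/\epsilon)$ |
| Proper learning, $d/2<n\le d$ | $\epsilon^{-(n+2d)/(n+d)}$ | $\epsilon^{-1}$ |
| Proper learning, $n>d$ | $\epsilon^{-(n+2d)/(n+d)}$ | $\epsilon^{-d/n}$ |
| Labeling $m\ge1/\epsilon$ points, $n<d$ | $(\epsilon m)^{d/(n+d)}/\epsilon$ | $\min\{(\epsilon m)^{1-n/d}/\epsilon,\ \epsilon^{-d/n}\}$ |
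| Unrestricted learning | $\epsilon^{-d/n-n/(n+d)}$ | $\epsilon^{-d/n}$ |

The upper bound $\epsilon^{-d/n}$ is elementary. The others come from a procedure, D-PLAL, that changes PLAL in two ways. It samples the active cells of a level in proportion to their mass, where PLAL spends about $1/\epsilon$ queries on each. It also tolerates far more than an $\epsilon$-fraction of wrong labels at fine levels, and removes the resulting bias with one further batch of queries. A potential argument bounds the variance of this correction over all levels at once, so no logarithmic factor is lost. Like PLAL, the procedure does not need to know $\phi$, and its accuracy guarantee holds even when PL fails.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes D-PLAL and bounds its errors and queries. Section 5 derives the minimax rates. The lower bounds are proved in the appendix.

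## 2. Related Work

Labeling a sample by descending a cluster tree was proposed by Dasgupta and Hsu (2008). The PL condition is due to Urner et al. (2011) and is related to the geometric noise exponent of Steinwart and Scovel (2007). Our starting point is Urner et al. (2013), from whom we take the splitting rule and the use of PL to bound the mass of split cells. To our knowledge, their bounds were the best stated for the tasks in Table 1, and no matching lower bounds for active learners were known.

Later work has mainly broadened the setting. Kpotufe et al. (2015) treat low noise and data-dependent trees. Kontorovich et al. (2018) compete, up to a constant factor, with a margin-based error bound for nearest neighbors in metric spaces. Dasgupta and Freund (2023) recover Bayes-optimal labels using overlapping regions. They already query points independently at level-dependent rates, as we do. These methods aim to get most individual labels right. For proper learning with $n<d$, our rates are below the cost $\epsilon^{-d/n}$ of learning the labeling function to accuracy $\epsilon$.

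For general classes, Hanneke (2025) obtains label complexity $\tilde O(v\beta^2/\epsilon^2+v/\epsilon)$, where $v$ is the VC dimension and $\beta$ the best error in the class. Under PL, $\beta$ can be constant, and this bound is then of order $\epsilon^{-2}$. If the output may lie outside the class, one can first add the classifier of Lemma 6 to the class to make $\beta$ small. Hanneke's bound then gives our exponents of $\epsilon$ for $n\le d$, up to logarithms, but it does not return a member of the original class. Passive agnostic learning with deterministic labels is studied by Ben-David and Urner (2014) and Ben-David et al. (2026).

Our correction step is the difference estimator of survey sampling (Cassel et al., 1976), used for active inference by Zrnic and Candès (2024). See also the importance weighting of Beygelzimer et al. (2009). Distributing samples over scales is familiar from multilevel and adaptively stratified Monte Carlo (Giles, 2008; Carpentier and Munos, 2013). Our lower bounds use two standard devices, a hidden positive point (Dasgupta, 2005) and slightly biased coins (Kääriäinen, 2006), and combine them across scales so as to respect PL.

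## 3. Definitions

**Learning.** Let $\mathcal X=[0,1]^d$. A distribution $P$ consists of a marginal $P_{\mathcal X}$ and a labeling function $l:\mathcal X\to\{0,1\}$. We write $\mathrm{Err}_P(h)$ for the error of a classifier $h$, and $\mathrm{Err}_S(h)$ for its error on a sample $S=((x_j,y_j))_{j\le m}$. For a class $H$, let $\mathrm{Err}_P(H)=\inf_{h\in H}\mathrm{Err}_P(h)$. We make the usual measurability assumptions on $H$.

**Active learning.** A possibly randomized learner receives an unlabeled i.i.d. sample, of a size of its choice, and queries labels of sample points adaptively. It *learns $H$ with $N$ labels* over a family $\mathcal Q$ if, for every $P\in\mathcal Q$, with probability at least $1-\delta$ it queries at most $N$ points and outputs $h$ with $\mathrm{Err}_P(h)\le\mathrm{Err}_P(H)+\epsilon$. It is *proper* if $h\in H$. *Unrestricted learning* asks for $\mathrm{Err}_P(h)\le\epsilon$. In the *labeling problem*, the sample size $m$ is given, and the goal is to label the sample with at most $\epsilon m$ mistakes.

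**Probabilistic Lipschitzness.** Let $\rho(x)\in[0,\infty]$ be the distance from $x$ to the support of the restriction of $P_{\mathcal X}$ to $\{x':l(x')\ne l(x)\}$. For deterministic labels, the definition in Urner et al. (2013) is equivalent to the following.

**Definition 1** *$P$ is $\phi$-Lipschitz if $P_{\mathcal X}(\rho(x)<\lambda)\le\phi(\lambda)$ for all $\lambda>0$. We write $\mathcal Q_n^d$ for the family of such distributions with $\phi(\lambda)=\min\{1,\lambda^n\}$, where $n>0$ is real.*

Almost surely, every sample point lies in the support of its own class. Hence $\rho(x)\le\|x-x_j\|$ whenever $l(x)\ne y_j$.

**Notation and standard facts.** Throughout, $\delta\le1/8$, the integer $v\ge1$ bounds the VC dimension, and
$$\alpha=n/d,\qquad t=\ln(1/\delta),\qquad w=v+t .$$
The positive constants $c,C$, and those implicit in $O$, $\Theta$ and $\asymp$, depend only on $d$ and $n$ unless stated otherwise. We use three facts.

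**(F1)** A sum $X$ of independent Bernoulli variables satisfies $\Pr[X>2\mathbb EX+\tau]\le e^{-\tau}$, since $\mathbb Ee^X\le e^{2\mathbb EX}$.

**(F2)** There is an absolute constant $K$ such that, if $\mathrm{VC}(H)\le v$, then for all points $x_j$, reals $c_j$ and independent uniform signs $\sigma_j$,
$$\mathbb E\sup_{h\in H}\Big|\sum_j\sigma_jc_j(1-2h(x_j))\Big|\le K\Big(v\sum_jc_j^2\Big)^{1/2}.$$
This is Dudley's inequality combined with the VC covering bound for the measure with weights proportional to $c_j^2$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

**(F3)** If $\mathrm{VC}(H)\le v$ and $m$ is at least a large absolute constant times $w/\epsilon^2$, then $\sup_{h\in H}|\mathrm{Err}_S(h)-\mathrm{Err}_P(h)|\le\epsilon/4$ with probability at least $1-\delta/6$.

## 4. The D-PLAL Labeling Procedure

### 4.1. The algorithm

A *spatial tree* is an infinite binary tree of *cells*. Its root is $\mathcal X$, and every cell is partitioned by its two children. Level $i$ has $2^i$ cells.

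D-PLAL takes an accuracy $\gamma\in(0,1)$ and two levels $0\le s<k$. The starting level $s$ controls the confidence, and we write $\tau=2^s$. Labels inferred at level $k$ or deeper are corrected. The sampling rates are
$$r_i=\frac1\gamma\cdot\begin{cases}2^s,&i=s,\\ 2^i(k-i)^2,&s<i<k,\\ 2^{(i+k)/2},&i\ge k,\end{cases}\qquad\qquad \pi_i=\min\{1,r_i/m\}.$$

**Algorithm 1: D-PLAL**

*Input:* points $x_1,\dots,x_m$, a spatial tree, and parameters $\gamma,s,k$.

1. Make all cells of level $s$ active. For $i=s,s+1,\dots$:
   - (a) Let $a_i$ be the fraction of sample points in active cells. If $i\ge k$, and either $r_ia_i\le2^i$ or $r_i\ge m$, close all active cells with label $0$, set $L=i$, and go to step 2.
   - (b) Query each sample point in an active cell independently with probability $\pi_i$.
   - (c) Replace each active cell in which this round revealed both labels by its two children. Close every other active cell, with label $1$ if this round revealed a $1$ in it and with label $0$ otherwise.
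2. Let $i(j)$ and $g_j$ be the level and the label of the closed cell containing $x_j$. If $i(j)<k$, set $\hat y_j=g_j$. Otherwise draw an independent $\xi_j\sim\mathrm{Bernoulli}(\pi_{i(j)})$, query $y_j$ if $\xi_j=1$, and set
$$\hat y_j=g_j+\frac{\xi_j}{\pi_{i(j)}}(y_j-g_j).$$

*Return:* $\hat y_1,\dots,\hat y_m$.

The loop ends because $r_i\to\infty$. A point that is selected repeatedly is paid for once. The outputs are real numbers, and Section 5.1 explains how to learn from them.

### 4.2. Error bound

Let $\nu_i$ be the fraction of indices $j$ with $i(j)=i$ and $g_j\ne y_j$. Mistakes at levels below $k$ cause bias. Mistakes at deeper levels cause only variance, measured by
$$V=\sum_{k\le i\le L:\ \pi_i<1}\frac{\nu_i}{r_i}.$$

**Theorem 2** *For every labeled sample and every spatial tree, with probability at least $1-2e^{-\tau}$ over step 1,*
$$\sum_{s\le i<k}\nu_i\le6\gamma\qquad\text{and}\qquad V\le\frac{19\cdot2^k}{r_k^2}.$$

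**Proof** Toss in advance the coin of step 1(b) for every index $j$ and every level $i\ge s$, whether or not it will be used. For a cell $D$ of level $i$ and a label $y$, let $\mu_{D,y}$ be the fraction of indices with $x_j\in D$ and $y_j=y$. Put $u_{D,y}=r_i\mu_{D,y}/2$. Let $Z_{D,y}=u_{D,y}$ if the level-$i$ coins select none of these indices, and let $Z_{D,y}=0$ otherwise. These variables depend on disjoint sets of coins, so they are independent. Let $Z_i$ be their sum over level $i$.

If a point is mislabeled in step 1(c), its true label was not seen in its cell in that round. Hence
$$\nu_i\le2Z_i/r_i\qquad(s\le i<L).\tag{1}$$
We have $\Pr[Z_{D,y}\ne0]\le e^{-2u_{D,y}}$. Write $f(u)=ue^{-u}$. For $0\le\theta\le1$, the inequality $e^{\theta u}-1\le\theta ue^u$ gives
$$\mathbb E\,e^{\theta Z_{D,y}}\le\exp\big(\theta f(u_{D,y})\big).\tag{2}$$

*Levels below $k$.* Apply (2) with $\theta=r_s/r_i$. We have $f\le1/e$ and $\sum_{s\le i<k}2^i/r_i\le\gamma(1+\sum_{j\ge1}j^{-2})\le e\gamma$. Therefore
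$$\mathbb E\exp\Big(r_s\sum_{s\le i<k}\frac{Z_i}{r_i}\Big)\le\exp\Big(r_s\sum_{s\le i<k}\frac{2^{i+1}}{e\,r_i}\Big)\le e^{2\tau}.$$
By Markov's inequality and (1), $\sum_{i<k}\nu_i\le6\tau/r_s=6\gamma$, except with probability $e^{-\tau}$.

*Levels from $k$ on.* The function $\Phi(u)=4(1-e^{-u})$ is concave and satisfies
$$\Phi(u)-\Phi(u/\sqrt2)=4e^{-u}\big(e^{(1-1/\sqrt2)u}-1\big)\ge f(u).$$
Let $D$ have level $i\ge k$ and children $D',D''$. Since $r_{i+1}=\sqrt2\,r_i$, the average of $u_{D',y}$ and $u_{D'',y}$ is $u_{D,y}/\sqrt2$. By concavity,
$$f(u_{D,y})\le\Phi(u_{D,y})-\tfrac12\big(\Phi(u_{D',y})+\Phi(u_{D'',y})\big).$$
Multiply by $2^{k-i}$ and sum over both labels and all cells of all levels $i\ge k$. The right side telescopes. Since $0\le\Phi\le4$, the total is at most $8\cdot2^k$. Now (2), with $\theta=2^{k-i}$, gives
$$\mathbb E\exp\Big(\sum_{i\ge k}2^{k-i}Z_i\Big)\le\exp(8\cdot2^k).$$
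So, except with probability $e^{-\tau}$, the sum in the exponent is at most $9\cdot2^k$. As $r_i^2=2^{i-k}r_k^2$, inequality (1) then yields $\sum_{k\le i<L}\nu_i/r_i\le18\cdot2^k/r_k^2$.

Finally, if $\pi_L<1$, the stopping rule gives $\nu_L/r_L\le a_L/r_L\le2^L/r_L^2=2^k/r_k^2$. ■

### 4.3. Bound on the number of queries

Fix the tree before drawing the sample, and let $\lambda_i$ strictly exceed the diameter of every cell of level $i$. Put $\psi_s=1$ and $\psi_i=\phi(\lambda_{i-1})$ for $i>s$.

**Theorem 3** *Let the sample be i.i.d. from a $\phi$-Lipschitz distribution. Let $L^*\ge k$ satisfy $r_{L^*}\ge m$ or $4r_{L^*}\psi_{L^*}\le2^{L^*}$. With probability at least $1-2e^{-\tau}$, the number of queries of D-PLAL is at most*
$$\tau+4\sum_{i=s}^{L^*}r_i\psi_i .$$

**Proof** Call $j$ *exposed* at level $i$ if $i=s$ or $\rho(x_j)<\lambda_{i-1}$. This event depends only on $x_j$ and has probability at most $\psi_i$. The parent of an active cell of level $i>s$ contains sample points of both labels. So, almost surely, all sample points in active cells of level $i$ are exposed at that level.

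By (F1), except with probability $e^{-\tau}$, at most $2m\psi_{L^*}+\tau$ indices are exposed at level $L^*$. On this event $L\le L^*$. Indeed, if the loop reaches $L^*$ and $r_{L^*}<m$, then
$$r_{L^*}a_{L^*}\le2r_{L^*}\psi_{L^*}+\tau\le2^{L^*-1}+2^{s}\le2^{L^*}.$$

Toss in advance a second coin of bias $\pi_i$ for each pair $(j,i)$, to serve as $\xi_j$ if $i(j)=i$. If $L\le L^*$, every queried index is exposed at some level $i\le L^*$ at which one of its two coins selects it. These events are independent over $j$, and each has probability at most $2\sum_{i=s}^{L^*}\pi_i\psi_i$. A second application of (F1) finishes the proof. ■

### 4.4. Bounds for dyadic trees

The *dyadic tree* halves the coordinates in cyclic order. Its cells of level $i$ have diameter less than $\lambda_i=2\sqrt d\,2^{-i/d}$. We use this tree from now on.

**Corollary 4** *Let $P\in\mathcal Q_n^d$ with $\alpha<1$. With probability at least $1-2e^{-\tau}$, the number of queries is at most*
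$$\frac C\gamma\Big(\tau+2^{(1-\alpha)k}\sum_{j=0}^{L^*-k}2^{(1/2-\alpha)j}\Big),$$
*for some $L^*\ge k$ with $2^{(1/2+\alpha)(L^*-k)}\le C\max\{1,2^{-\alpha k}/\gamma\}$. If $2^k\ge\gamma m$, one can take $L^*=k$.*

**Proof** For $i>s$ we have $\psi_i\le C_12^{-\alpha i}$, with $C_1=C_1(d,n)$. Since $\alpha<1$, the levels below $k$ contribute at most $(\tau+C2^{(1-\alpha)k})/\gamma$ to $\sum_ir_i\psi_i$. Level $k+j$ contributes at most $C_12^{(1-\alpha)k}2^{(1/2-\alpha)j}/\gamma$.

The condition $4r_i\psi_i\le2^i$ holds once $2^{(1/2+\alpha)(i-k)}\ge4C_12^{-\alpha k}/\gamma$. Let $L^*$ be the first such $i\ge k$. If $2^k\ge\gamma m$, then $r_k\ge m$, so $L^*=k$ is also allowed. ■

## 5. Using D-PLAL for Active Learning

### 5.1. Robustness of empirical risk minimization

For binary $h(x)$ and $y$, the loss $\mathbf 1[h(x)\ne y]$ equals $h(x)+y(1-2h(x))$. We therefore define
$$\widehat{\mathrm{Err}}(h)=\frac1m\sum_{j=1}^m\big(h(x_j)+\hat y_j(1-2h(x_j))\big).$$
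Minimizing this is a weighted ERM problem in which $x_j$ has label $\mathbf 1[\hat y_j>1/2]$ and weight $|1-2\hat y_j|$.

**Lemma 5** *There is an absolute constant $C_0\ge1$ with the following property. For every labeled sample $S$ and every class $H$ with $\mathrm{VC}(H)\le v\le2^k$, with probability at least $1-3e^{-\tau}$,*
$$\sup_{h\in H}\big|\widehat{\mathrm{Err}}(h)-\mathrm{Err}_S(h)\big|\le C_0\gamma .$$

**Proof** Condition on an outcome of step 1 that satisfies the bounds of Theorem 2. The difference to be bounded is $\frac1m\sum_j(\hat y_j-y_j)(1-2h(x_j))$. Indices with $i(j)<k$ contribute at most $6\gamma$ in absolute value. Indices with $i(j)\ge k$ and $\pi_{i(j)}=1$ contribute nothing.

For the remaining indices put $c_j=(y_j-g_j)/r_{i(j)}$. Their contribution is at most
$$W=\sup_{h\in H}\Big|\sum_jc_j(\xi_j-\pi_{i(j)})(1-2h(x_j))\Big|.$$
Note that $|c_j|\le1/r_k$ and $\sum_j\pi_{i(j)}c_j^2=V$.

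Define $W'$ by replacing $\xi_j-\pi_{i(j)}$ with $\sigma_j\xi_j$, for independent uniform signs $\sigma_j$. Symmetrization gives $\mathbb Ee^{r_kW/2}\le\mathbb Ee^{r_kW'}$. Let $U^2=\sum_jc_j^2\xi_j$. Given $\xi$, changing $\sigma_j$ changes $W'$ by at most $2|c_j|\xi_j$. The exponential-moment form of the bounded differences inequality and (F2) give
$$\mathbb E_\sigma e^{r_kW'}\le\exp\big(r_kK\sqrt v\,U+r_k^2U^2/2\big)\le\exp\big(K^2v/2+r_k^2U^2\big).$$
Since $e^x-1\le2x$ on $[0,1]$,
$$\mathbb E_\xi e^{r_k^2U^2}\le\exp(2r_k^2V)\le\exp(38\cdot2^k).$$
Thus, except with probability $e^{-\tau}$,
$$W\le\frac2{r_k}\big(K^2v/2+38\cdot2^k+\tau\big)\le(K^2+78)\gamma .$$
Take $C_0=K^2+84$. ■

### 5.2. Optimal label savings

When PL is strong or the class is large, it is cheapest to learn the labeling function itself. The following elementary rule does this.

**Lemma 6** *Let $P\in\mathcal Q_n^d$ and $\eta\in(0,1)$, and let $i$ be the first level with $\lambda_i^n\le\eta$. Query one sample point in each nonempty cell of level $i$, and give its label to the whole cell. This takes at most $2^i\le C\eta^{-1/\alpha}$ queries. Almost surely, all errors in nonempty cells lie in a fixed set of mass at most $\eta$.*

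**Proof** A misclassified point $x$ shares a cell with a sample point of the opposite label. So it lies in $\{\rho<\lambda_i\}$. ■

Let $\mathcal M(v,\epsilon,\delta)$ be the least $N$ such that every class of VC dimension at most $v$ can be properly learned with $N$ labels over $\mathcal Q_n^d$. Define
$$\Lambda=\begin{cases}(w/\epsilon^2)^{1/(1+2\alpha)},&\alpha<1/2,\\[4pt] \dfrac{\sqrt w}{\epsilon}\,\ln\Big(e+\dfrac1{\epsilon\sqrt w}\Big),&\alpha=1/2,\\[8pt] w^{1-\alpha}/\epsilon,&\alpha>1/2.\end{cases}$$

**Theorem 7 (Main theorem)** *Let $d\ge2$ and $n>0$. There is $\epsilon_0=\epsilon_0(d,n)>0$ such that for all $v\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$,*
$$\mathcal M(v,\epsilon,\delta)\ \asymp\ \min\Big\{\epsilon^{-1/\alpha},\ \Lambda+\frac{\ln(1/\delta)}{\epsilon}\Big\}.$$
*The upper bound needs only $O(w/\epsilon^2)$ unlabeled points. The lower bound holds even if the marginal is known.*

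*Moreover, D-PLAL followed by weighted ERM, with parameters that do not depend on $n$, has excess error at most $\epsilon$ with probability at least $1-\delta$ under every distribution. It learns with $O(\Lambda+t/\epsilon)$ labels over $\mathcal Q_n^d$ whenever $\alpha<1$ and $w\le\epsilon^{-1/\alpha}$.*

**Proof** Put $z=1/(\epsilon w^\alpha)$. Then $\epsilon^{-1/\alpha}=wz^{1/\alpha}$, and in the three cases of its definition
$$\Lambda=wz^{2/(1+2\alpha)},\qquad\Lambda=wz\ln(e+z),\qquad\Lambda=wz.\tag{3}$$

*1. Upper bound.* Take $m\asymp w/\epsilon^2$ large enough for (F3). Let $s$ be least with $2^s\ge\ln(6/\delta)$, let $k>s$ be least with $2^k\ge v$, and let $\gamma=\epsilon/(4C_0)$. Then $\tau\asymp t$ and $2^k\asymp w$.

By Lemma 5 and (F3), $|\widehat{\mathrm{Err}}-\mathrm{Err}_P|\le\epsilon/2$ on $H$, except with probability $4\delta/6$. A minimizer of $\widehat{\mathrm{Err}}$ over $H$ then has excess error at most $\epsilon$. This argument does not use PL.

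Suppose $\alpha<1$ and $z\ge1$. By Corollary 4, except with probability $2\delta/6$, the number of queries is at most
$$C\Big(\frac t\epsilon+wz\sum_{j=0}^{L^*-k}2^{(1/2-\alpha)j}\Big),\qquad\text{where }2^{(1/2+\alpha)(L^*-k)}\le Cz .$$
In the three cases the sum is $O(z^{(1-2\alpha)/(1+2\alpha)})$, $O(\ln(e+z))$ and $O(1)$. By (3), the total is $O(\Lambda+t/\epsilon)$.

For any $\alpha$ and $z$, we may instead label the sample by Lemma 6 with $\eta=\epsilon/16$. Take $m\ge8\tau/\epsilon$. By (F1), at most an $\epsilon/4$-fraction of the labels is wrong, except with probability $\delta/6$. By (F3), ERM on these labels learns $H$, and it uses $O(\epsilon^{-1/\alpha})$ queries. This also covers the cases $\alpha\ge1$ and $z<1$, where the minimum in the theorem equals $\epsilon^{-1/\alpha}$.

*2. Lower bound.* Lemma 11 in the appendix gives $\mathcal M\ge c\min\{\epsilon^{-1/\alpha},t/\epsilon\}$. This suffices when $\alpha\ge1$. For $\alpha<1$, it remains to show that $\mathcal M\ge c\min\{\epsilon^{-1/\alpha},\Lambda\}$.

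Lemma 10 gives a constant $z_0\ge1$ such that $\mathcal M\ge c\Lambda$ whenever $z\ge z_0$. If $z<z_0$, then $w>w_0:=(z_0\epsilon)^{-1/\alpha}$. Decreasing $v$ or $t$ cannot increase $\mathcal M$. For small $\epsilon_0$ we can decrease them, keeping $v\ge1$ and $t\ge\ln8$, until $w\in[w_0/2,w_0]$. Lemma 10 and (3) then give $\mathcal M\ge cw_0$, which is of order $\epsilon^{-1/\alpha}$. ■

The same tools settle the other two problems considered by Urner et al. (2013).

**Theorem 8** *Let $d\ge2$, $n>0$, $\epsilon\le\epsilon_0(d,n)$ and $\delta\le1/8$.*

*1.) If $\alpha<1$, then D-PLAL, without knowing $n$, solves the labeling problem over $\mathcal Q_n^d$ with $O\big(((\epsilon m)^{1-\alpha}+t)/\epsilon\big)$ queries.*

*2.) For $m\ge1/\epsilon$, and with constants that may also depend on $\delta$, the minimax number of queries for labeling is*
$$\Theta\big(\min\{\epsilon^{-1/\alpha},\ (\epsilon m)^{\max\{1-\alpha,0\}}/\epsilon\}\big).$$

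*3.) The minimax label complexity of unrestricted learning is $\Theta(\epsilon^{-1/\alpha})$.*

**Proof** For part 1, choose $s$ as above, $\gamma=\epsilon/6$, and the least $k>s$ with $2^k\ge\gamma m$. Then $L=k$ and $\pi_k=1$. So every $\hat y_j$ is binary, and only indices with $i(j)<k$ can be mislabeled. Apply Theorem 2, and Corollary 4 with $L^*=k$.

For the upper bound in part 2, use the better of part 1 and Lemma 6 with $\eta=\epsilon\delta$. The latter succeeds by Markov's inequality, and it suffices alone when $\alpha\ge1$.

For part 3, use Lemma 6 with $\eta=\epsilon/2$ and $m\ge2(2^i+t)/\epsilon$. The probability that the sample misses some union of cells of mass above $\epsilon/2$ is at most $2^{2^i}e^{-\epsilon m/2}\le\delta$.

The lower bounds are proved at the end of the appendix. ■

Theorem 7 concerns proper learning and the worst class of a given VC dimension. Its upper bound also applies to improper learning, but we do not claim that it is optimal there.

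## Appendix

Each construction below fixes a finitely supported marginal and varies only the labels. The unlabeled sample is then independent of the labels, and we treat it as part of the learner's randomness. We let the learner query any atom. We stop it if it attempts more than $N$ queries, which leaves its success probability at least $1-\delta$.

All atoms lie in $R=[0,1/4]^d$, except that the leftover mass is placed at $(1,\dots,1)$ with label $0$. Since $d\ge2$, this point is at distance more than $1$ from $R$. PL needs checking only for $\lambda\le1$, so this point plays no role in the checks.

To *cut* a cube into $q$ pieces means to divide it into $\lceil q^{1/d}\rceil^d$ congruent open subcubes and keep $q$ of them. The side length is multiplied by a factor between $\frac12q^{-1/d}$ and $q^{-1/d}$.

### A family of hard distributions

A *haystack* with parameters $(b,p)$, in a cube identified with $(0,\ell)^d$, is built as follows.

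- Cut $[\ell/5,2\ell/5]^d$ into $b$ pieces, and put a *grid atom* of mass $p$ at the center of each.
- Put a *counterweight* of mass $(b-1)p$ and label $1$ at $(3\ell/5,\dots,3\ell/5)$.
- Give label $1$ to at most one grid atom, the *needle*, and label $0$ to the others.

The *signed mass* of a set is its mass of label $1$ minus its mass of label $0$. A haystack has signed mass $p$ if it has a needle, and $-p$ otherwise.

Take positive integers $v,J,B$ and $M_i=2^{i-1}M_1$ for $i\le J$, such that $v$ divides $M_1$ and $M_J$ divides $B$. Cut $R$ into $v$ *blocks*, cut each block into $J$ pieces, and cut the $i$-th piece into $M_i/v$ cubes. In each of these cubes place a haystack *of scale $i$*, with parameters $b_i=B/M_i$ and $p_i$. Scale $i$ thus has $M_i$ haystacks of side $\ell_i\asymp(JM_i)^{-1/d}$, and $B$ grid atoms in all.

**Lemma 9** *There is $\kappa=\kappa(d,n)>0$ such that every placement of needles gives a distribution in $\mathcal Q_n^d$, provided that either*

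*(a) $\alpha<1$ and $Bp_i\le\kappa(JM_i)^{-\alpha}$ for all $i$, or*

*(b) $\alpha\ge1$, $J=M_1=1$ and $p_1\le\kappa B^{-\alpha}$.*

**Proof** In both cases the mass in $R$ is at most $2\sum_iBp_i\le C\kappa$, which is at most $1$ for small $\kappa$.

Consider a haystack of scale $i$. Its grid spacing $\zeta$ satisfies $\zeta\asymp\ell_ib_i^{-1/d}$ and $\zeta\le\ell_i/5$. If $\lambda\le\zeta$, none of its atoms has $\rho<\lambda$. If $\zeta<\lambda\le\ell_i/5$, only grid atoms within $\lambda$ of its needle can have $\rho<\lambda$, and there are at most $(3\lambda/\zeta)^d$ of them. For larger $\lambda$, we use that its total mass is at most $2b_ip_i$. Summing over haystacks, with $q_i=JM_i\lambda^d$,
$$P_{\mathcal X}(\rho<\lambda)\le C\sum_{i=1}^JBp_i\min\{1,q_i\}.$$

In case (a), this is at most $C\kappa\lambda^n\sum_i\min\{q_i^{-\alpha},q_i^{1-\alpha}\}$. The sum is bounded by a constant because $q_{i+1}=2q_i$.

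In case (b), the probability is zero unless $B\lambda^d\ge c$. It is then at most $C\kappa\lambda^n(B\lambda^d)^{1-\alpha}=O(\kappa\lambda^n)$. A small $\kappa$ proves both cases. ■

### Lower bounds for Theorem 7

Let $H_v$ consist of the indicators of unions of the $v$ blocks. It has VC dimension $v$. We identify its members with vectors in $\{-1,1\}^v$, where $+1$ stands for label $1$.

**Lemma 10** *Let $\alpha<1$. There is $z_0=z_0(d,n)\ge1$ such that, if $z=1/(\epsilon w^\alpha)\ge z_0$, properly learning $H_v$ over $\mathcal Q_n^d$ requires $c\Lambda$ labels.*

**Proof** Use the construction above with $p_i=\kappa(JM_i)^{-\alpha}/B$. We will choose the parameters so that $M_1\ge512w$, and so that $J=1$ unless $\alpha=1/2$. Then $\Gamma=(JM_i)^{1/2-\alpha}$ does not depend on $i$. Put
$$\Delta_i=\sqrt{\frac{128w}{JM_i}}\le\frac12,\qquad A=\sum_{i=1}^JM_i\Delta_ip_i=\frac{\kappa\sqrt{128w}\;\Gamma}{B}.$$
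Note that $\sum_iM_ip_i^2=A^2/(128w)$. We first prove that
$$A>8\epsilon\quad\Longrightarrow\quad N\ge cJB.\tag{4}$$

For $\theta\in\{-1,1\}^v$, define a prior $\mathbb P_\theta$ on labelings. Independently, each haystack of scale $i$ in block $u$ receives a needle with probability $(1+\theta_u\Delta_i)/2$, at a uniformly random grid atom. Under the prior $\mathbb P_0$, all these probabilities are $1/2$. By Lemma 9, every outcome belongs to $\mathcal Q_n^d$.

*Step 1: a successful learner nearly recovers $\theta$.* Let $X_u$ be the signed mass of block $u$. Its mean under $\mathbb P_\theta$ is $\theta_uA/v$. Hoeffding's inequality and a union bound over $2^v$ choices of signs give
$$\mathbb P_\theta\Big[\sum_u|X_u-\theta_uA/v|>A/8\Big]\le2^v\exp\Big(-\frac{(A/8)^2}{2\sum_iM_ip_i^2}\Big)=2^ve^{-w}\le\delta .$$
Every block contributes a nonnegative amount to the excess error. A block on which the output differs from $\theta$ contributes at least $\theta_uX_u$. So, outside the event above, differing from $\theta$ on at least $v/4$ blocks costs at least $A/4-A/8>\epsilon$.

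Let $E_\theta$ be the event that the output differs from $\theta$ on fewer than $v/4$ blocks. We have shown that $\mathbb P_\theta(E_\theta)\ge1-2\delta$.

*Step 2: recovering $\theta$ requires information.* The average of $\mathbb P_0(E_\theta)$ over $\theta$ is $\Pr[\mathrm{Bin}(v,1/2)<v/4]\le\min\{1/2,e^{-v/8}\}$. Fix a $\theta$ for which $\mathbb P_0(E_\theta)$ is at most this average.

Let $I$ be the sum of the two Kullback–Leibler divergences between the laws of the learner's transcript, including its randomness, under $\mathbb P_\theta$ and $\mathbb P_0$. With $a=\mathbb P_\theta(E_\theta)$ and $a'=\mathbb P_0(E_\theta)$, data processing gives
$$I\ge(a-a')\ln\frac{a(1-a')}{a'(1-a)}\ge\frac14\Big(\frac v8+\ln\frac3{16\delta}\Big)\ge\frac w{32}.$$

*Step 3: each query gives little information.* Given the past, the answer to a query is determined, unless it asks for a new grid atom in a haystack where no needle has been found. Suppose this haystack has scale $i$, prior needle probability $\omega\in[1/4,3/4]$, and $q<b_i$ grid atoms already queried. The haystacks remain independent given the past, so the answer is $1$ with probability
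$$\frac{\omega}{b_i-\omega q}\in\Big[\frac1{4b_i},\frac34\Big].$$
The derivative of this expression in $\omega$ is $b_i/(b_i-\omega q)^2\le16/b_i$. Its values under the two priors therefore differ by at most $8\Delta_i/b_i$.

The divergence between Bernoulli laws with means $x$ and $x'$ is at most $(x-x')^2/(x'(1-x'))$. So the query contributes at most
$$\frac{1024\,\Delta_i^2}{b_i}=\frac{2^{17}w}{JB}$$
in either direction, whatever its scale. By the chain rule, $I\le2^{18}wN/(JB)$. Together with Step 2, this proves (4).

*Step 4: choice of parameters.* Let $M_0$ be the least number of the form $v2^j$ that is at least $512w$. Then $M_0\asymp w$. In each case below, let $B$ be the largest number of this form for which $A>8\epsilon$.

- If $\alpha<1/2$, take $J=1$ and $M_1=B$. Then $A\asymp\sqrt w\,B^{-1/2-\alpha}$, so $B\asymp wz^{2/(1+2\alpha)}$.
- If $\alpha=1/2$, take $M_1=M_0$ and $J=1+\log_2(B/M_0)$. Then $A\asymp\sqrt w/B$, so $B\asymp wz$ and $J\asymp\ln(e+z)$.
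- If $1/2<\alpha<1$, take $J=1$ and $M_1=M_0$. Then $A\asymp w^{1-\alpha}/B$, so $B\asymp wz$.

For large enough $z_0$, such a $B$ exists and is at least $M_0$, so all requirements of the construction hold. By (3), $JB\asymp\Lambda$ in each case. ■

**Lemma 11** *For every $\alpha>0$ and $\epsilon\le\epsilon_0(d,n)$, properly learning $\{0,\mathbf 1_R\}$ over $\mathcal Q_n^d$ requires $c\min\{\epsilon^{-1/\alpha},t/\epsilon\}$ labels.*

**Proof** For a small constant $\kappa'>0$, put
$$G=\big\lfloor\kappa'\min\{\epsilon^{-1},\epsilon^{-1/\alpha}\}\big\rfloor,\qquad b=2\big\lceil\epsilon^{1-1/\alpha}\big\rceil .$$
For small $\epsilon$, we have $G\ge1$ and $\kappa'\epsilon^{-1/\alpha}\le Gb\le4\kappa'\epsilon^{-1/\alpha}$.

Cut $[0,1/8]^d$ into $G$ *groups*, and cut each group into $b$ pieces. Put a grid atom of mass $4\epsilon/b$ at the center of each piece. Put an atom of mass $4\epsilon G-2\epsilon$ and label $1$ at $(1/4,\dots,1/4)$. The mass in $R$ is at most $8\epsilon G\le8\kappa'$.

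In the *null* labeling all grid atoms have label $0$. In an *alternative*, half of the atoms of one group have label $1$. The hypothesis $0$ is better by $2\epsilon$ under the null, and $\mathbf 1_R$ is better by $2\epsilon$ under every alternative.

We check PL. Distinct atoms are at least $\frac1{32}(Gb)^{-1/d}$ apart, so only larger $\lambda$ matter. For these, $\epsilon\le C(\kappa')^\alpha\lambda^n$, and in particular $\epsilon\le\lambda^n$. Moreover,
$$P_{\mathcal X}(\rho<\lambda)\le C\epsilon(1+G\lambda^d).$$
Indeed, for $\lambda\le1/8$ only groups within $\lambda$ of the altered group count, and for $\lambda>1/8$ we use the total mass in $R$. If $\alpha\le1$, then $\epsilon G\lambda^d\le\kappa'\lambda^d\le\kappa'\lambda^n$. If $\alpha>1$, then $\epsilon G\lambda^d\le\kappa'\epsilon^{1-1/\alpha}\lambda^d\le\kappa'\lambda^n$. The constants $C$ do not depend on $\kappa'$, so PL holds for small $\kappa'$.

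Suppose $N\le Gb/8$. Fix the learner's randomness and run it on the null. At least half of the groups receive at most $2N/G\le b/4$ queries. A uniformly random half of a group avoids $q\le b/4$ given atoms with probability
$$\prod_{j=0}^{q-1}\frac{b/2-j}{b-j}\ge3^{-q}.$$
So a uniformly random alternative produces the same transcript with probability at least $\frac12\,3^{-2N/G}$. The learner outputs $0$ on the null with probability at least $1-\delta$, and this output fails on every alternative. Hence
$$\delta\ge\tfrac12(1-\delta)\,3^{-2N/G},$$
which gives $N\ge Gt/5$. In all cases $N\ge\min\{Gb/8,Gt/5\}$, and the claim follows. ■

### Lower bounds for Theorem 8

Use the haystack construction with $v=J=1$, $M_1=M$ and $p_1=p=400\epsilon/M$, under the prior $\mathbb P_0$. If $\alpha<1$, take
$$M=\Big\lfloor\min\Big\{\epsilon m,\Big(\frac\kappa{400\epsilon}\Big)^{1/\alpha}\Big\}\Big\rfloor,\qquad B=M\Big\lfloor\frac{\kappa M^{-\alpha}}{400\epsilon}\Big\rfloor\asymp\frac{M^{1-\alpha}}\epsilon,$$
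omitting the term $\epsilon m$ for unrestricted learning. If $\alpha\ge1$, take $M=1$ and $B=\lfloor(\kappa/(400\epsilon))^{1/\alpha}\rfloor$. For small $\epsilon$ these integers are positive, and Lemma 9 applies. In every case $B$ has the order claimed in Theorem 8. It suffices to rule out $N\le B/25$.

Suppose an algorithm with $N\le B/25$ queries must guess which haystacks have a needle. Call a haystack *undecided* if no needle was found in it and at most half of its grid atoms were queried. On average half of the haystacks have no needle, and at most a $2N/B$-fraction have more than half of their grid atoms queried. So the expected fraction of undecided haystacks is at least $1/2-2N/B\ge0.42$.

If a fraction $x\le1/2$ of the grid of an undecided haystack was queried, its posterior needle probability is $(1-x)/(2-x)\in[1/3,1/2]$. The expected fraction of wrong guesses is therefore at least $0.14$.

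Given an unrestricted learner, guess that a haystack has a needle if the output classifier is $1$ on one of its grid atoms. Each wrong guess adds at least $p$ to the error. The expected fraction of wrong guesses is thus at most $\delta+\epsilon/(Mp)<0.14$, a contradiction.

Given a labeling procedure, guess that a haystack has a needle if at least $mp/4$ sample points on its grid receive label $1$. A wrong guess implies at least $mp/4$ labeling mistakes in that haystack, unless it has a needle that occurs fewer than $mp/2$ times in the sample. Since $mp\ge400$, a Chernoff bound shows that this exception has probability at most $e^{-mp/8}\le e^{-50}$. The expected fraction of wrong guesses is thus at most
$$\delta+\frac{4\epsilon}{Mp}+e^{-50}\le\frac18+\frac1{100}+e^{-50}<0.14,$$
again a contradiction. ■
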